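# A SHORT PROOF OF MATSUMOTO'S STABILITY THEOREM FOR NONLINEAR POSITIVE SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Matsumoto proved that a stationary solution of a nonlinear positive semidefinite program with $C^2$ data is strongly stable in Kojima's sense if the linear independence and transversality conditions hold and the Hessian of the Lagrangian is positive definite on a certain subspace. We give a short proof that uses only Taylor's formula, compactness and elementary matrix algebra. With small changes it gives the same conclusion under the Mangasarian-Fromovitz condition, provided that the strong second-order sufficient condition holds for every multiplier.

**Keywords:** Nonlinear programming, semidefinite programming, strong stability, exact penalty

## 1. Introduction

We begin with the programs to be studied. The following notation is used throughout:

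- $S(n)$: the space of real symmetric matrices of order $n$,
- $S_+(n)$: the cone of positive semidefinite matrices in $S(n)$,
- $O,\ E$: the zero matrix and the identity matrix,
- $A\bullet B=\operatorname{tr}(A^TB)$ and $\|A\|=\sqrt{A\bullet A}$,
- $|u|$: the Euclidean norm of a vector $u$,
- $Df(X)\in S(n)$ and $D^2f(X)[A,A]$: the gradient and the Hessian form of $f$ with respect to $X$,
- $\mathcal F$: the space of pairs $p=(f,h)$ of $C^2$ maps $f:S(n)\to\mathbf R$ and $h=(h_1,\dots,h_\ell):S(n)\to\mathbf R^\ell$,
- $Dh(X)A=(Dh_i(X)\bullet A)_{i=1}^{\ell}$,
- $\|p\|_B$: the supremum over $B\subset S(n)$ of the norms of $f,h_1,\dots,h_\ell$ and of their first and second derivatives.

Each $p=(f,h)\in\mathcal F$ defines a nonlinear positive semidefinite program

$$
\mathbf{Pro}(p)\quad\left\|\begin{array}{ll}\text{minimize}& f(X)\\ \text{subject to}& X\in S_+(n),\quad h(X)=0,\end{array}\right.
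$$

whose Lagrangian is $L(X,\lambda;p)=f(X)+\lambda^Th(X)$.

Strong stability is due to Kojima [5], who treated finitely many smooth constraints. Matsumoto [6, Theorem 2.21] gave a sufficient condition for it in the case of $\mathbf{Pro}(p)$. He shows that a nonsmooth map is one-to-one, using two lemmas on sequences of spectral decompositions and the geometry of the matrices of fixed rank, and then applies Brouwer's invariance of domain. Bonnans and Shapiro [2, Chapter 5] relate strong stability to uniform quadratic growth within their general perturbation theory. Sun [12] found the sharp second-order condition for nondegenerate local minimizers by combining that theory with Clarke's generalized Jacobian of the projection onto $S_+(n)$. Related characterizations based on second-order variational analysis appear in [9] and [13]. Elementary arguments are known for sensitivity under strict complementarity [3], and for second-order sufficiency in a single unperturbed program [8].

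We derive Matsumoto's theorem from one lemma, which consists of a bound on multipliers and an inequality for an exact penalty function. The inequality gives uniqueness immediately. Minimizing a smoothed penalty function then gives feasibility and stationarity together. The proof needs no invariance of domain, inverse function theorem, metric regularity or theorem on the existence of multipliers. Nor does it use the projection onto $S_+(n)$ or the perturbation of eigenvectors.

Several ingredients are borrowed. The closest in outline is the approach of [2] and Robinson [10], through growth conditions and the persistence of minimizers. Normalizing the difference of two convergent sequences is also the method of [6]. The penalty function is the sharp Lagrangian of [11, Chapter 11], and the link between second-order conditions and exact penalties is found in [4]. Multipliers are obtained from penalized minimizers in [7]. Our contribution is to combine these ideas so that all we need to know about $S_+(n)$ is Lemma 1.2 below.

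**Definition 1.1.** For $X\in S_+(n)$, the normal cone at $X$ is
$$\sigma(X)=\{G\in S(n): G\bullet(Y-X)\le0\ \text{ for all }Y\in S_+(n)\}.$$
Its linear span is written $\mathbf R\sigma(X)$.

**Lemma 1.2.** *Let $X\in S_+(n)$ and $S\in S(n)$.*

*(i) If $S\in S_+(n)$, then $S\bullet X\ge0$ and $\|SXS\|\le\|S\|\,(S\bullet X)$.*

*(ii) $-S\in\sigma(X)$ if and only if $S\in S_+(n)$ and $XS=O$.*

*(iii) If $XS=O$, then $S\in\mathbf R\sigma(X)$.*

*Proof:* (i) We have $S\bullet X=\|X^{1/2}S^{1/2}\|^2\ge0$. Since $SXS$ and $\|S\|S-S^2$ are positive semidefinite,
$$\|SXS\|\le\operatorname{tr}(SXS)=S^2\bullet X\le\|S\|\,(S\bullet X).$$

(ii) Let $-S\in\sigma(X)$. Taking $Y=X+vv^T$ gives $S\in S_+(n)$, and taking $Y=O$ gives $S\bullet X\le0$. Hence $X^{1/2}S^{1/2}=O$, so $XS=O$. Conversely, the two conditions give $S\bullet(Y-X)=S\bullet Y\ge0$ for all $Y\in S_+(n)$.

(iii) $S$ is a linear combination of matrices $vv^T$ with $v$ in the range of $S$. For such $v$ we have $Xv=0$, so $-vv^T\in\sigma(X)$ by (ii). ∎

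## 2. Strong Stability for the Program $\mathbf{Pro}(p)$ by an Exact Penalty Function

We first recall the definitions and hypotheses of [6], then state and prove the theorem. At the end of the section we show that the argument also works under weaker hypotheses.

**Definition 2.1.** Let $p=(f,h)\in\mathcal F$ and $X\in S_+(n)$. A vector $\lambda\in\mathbf R^\ell$ is a *multiplier of $p$ at $X$* if
$$-DL(X,\lambda;p)\in\sigma(X).$$
We call $X$ a *stationary solution* of $\mathbf{Pro}(p)$ if it has a multiplier and $h(X)=0$.

Thus we allow multipliers at points where $h(X)\ne0$. The inequalities in Definition 1.1 pass to limits, so the relation $G\in\sigma(X)$ is closed in $(X,G)$.

From now on $\bar X$ is a stationary solution of $\mathbf{Pro}(\bar p)$, where $\bar p=(\bar f,\bar h)$, and $\bar\lambda$ is a multiplier there. Put
$$
\bar S=DL(\bar X,\bar\lambda;\bar p),\qquad B_r=\{X\in S(n):\|X-\bar X\|\le r\},\qquad K_r=B_r\cap S_+(n).
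$$

**Definition 2.2.** ([5], [6]) $\bar X$ is *strongly stable* if some $r>0$ has the following property. For each $\delta\in(0,r]$ there is $\alpha>0$ such that $\mathbf{Pro}(p)$ has exactly one stationary solution in $B_\delta$ whenever $\|p-\bar p\|_{B_r}<\alpha$.

In [6] the same data are recorded as the pair $(\bar Z,\bar\lambda)$, where $\bar Z=\bar X-\bar S$ has positive part $\bar Z^+=\bar X$ and negative part $\bar Z^-=-\bar S$. That pair is called strongly stable when $\bar X$ is.

The standing assumptions of [6] are the following. We need them only at $\bar X$.

**Condition 2.3.**

(i) The gradients $D\bar h_i(\bar X)$ $(1\le i\le\ell)$ are linearly independent.

(ii) The tangent spaces at $\bar X$ of $\{X:\bar h(X)=0\}$ and of $\{X\in S_+(n):\operatorname{rank}X=\operatorname{rank}\bar X\}$ together span $S(n)$.

We use this condition only through the following consequence, familiar for linear constraints from [1]:
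$$
\text{the matrices }\ \bar X\,D\bar h_i(\bar X)\ \ (1\le i\le\ell)\ \text{ are linearly independent.}\tag{1}
$$
To see this, let $N=\sum_iu_iD\bar h_i(\bar X)$ satisfy $\bar XN=O$. Clearly $N$ is orthogonal to the first tangent space. Each $G\in\sigma(\bar X)$ is orthogonal to the second, because $\bar X$ maximizes $G\bullet X$ on $S_+(n)$. By Lemma 1.2(iii), so is $N$. Hence $N=O$, and $u=0$.

**Definition 2.4.** ([6]) Write a negative semidefinite matrix as $G=P\operatorname{Diag}(O,\Gamma)P^T$, with $P$ orthogonal and $\Gamma$ negative definite. Then $\mathcal V(G)$ is the space of all $A\in S(n)$ for which the block $A_{22}$ of $P^TAP$ in the position of $\Gamma$ vanishes.

Since $GAG=P\operatorname{Diag}(O,\Gamma A_{22}\Gamma)P^T$, we have
$$
\mathcal V(-\bar S)=\{A\in S(n):\bar SA\bar S=O\}.\tag{2}
$$

**Theorem 2.5.** (Matsumoto [6, Theorem 2.21]) *Assume Condition 2.3, and let $D^2L(\bar X,\bar\lambda;\bar p)$ be positive definite on $\operatorname{Ker}D\bar h(\bar X)\cap\mathcal V(-\bar S)$. Then $\bar X$ is strongly stable.*

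The proof rests on the next lemma.

**Lemma 2.6.** *Under the hypotheses of Theorem 2.5, the following holds for every sufficiently small $r>0$. If $p=(f,h)$ satisfies $\|p-\bar p\|_{B_r}\le r$, and $\lambda$ is a multiplier of $p$ at a point $Y\in K_r$, then*

*(i) $|\lambda-\bar\lambda|\le\frac12$;*

*(ii) $L(X,\lambda;p)+|h(X)-h(Y)|>L(Y,\lambda;p)$ for all $X\in K_r$ with $X\ne Y$.*

*Proof:* Otherwise there are $r_k\to0$ and corresponding $p_k=(f_k,h_k)$, $Y_k$, $\lambda_k$ for which (i) or (ii) fails. The values and first two derivatives of $p_k$, taken at any points of $B_{r_k}$, converge to those of $\bar p$ at $\bar X$.

Put $S_k=DL(Y_k,\lambda_k;p_k)$. By Lemma 1.2(ii), $S_k\in S_+(n)$ and $Y_kS_k=O$. The latter equation reads
$$
\sum_{i=1}^\ell\lambda_{k,i}\,Y_kDh_{k,i}(Y_k)=-Y_kDf_k(Y_k).
$$
This is a linear system $M_k\lambda_k=b_k$, whose coefficients converge to those of the corresponding system $\bar M\bar\lambda=\bar b$ at $\bar X$. By (1), $\bar M$ has full column rank. Hence $\lambda_k=(M_k^TM_k)^{-1}M_k^Tb_k$ for large $k$, so $\lambda_k\to\bar\lambda$ and $S_k\to\bar S$.

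For large $k$ it is therefore (ii) that fails, say at $X_k\in K_{r_k}$. Write $X_k=Y_k+t_kA_k$ with $\|A_k\|=1$ and $0<t_k\le2r_k$, and pass to a subsequence with $A_k\to A$. Since $S_k\bullet Y_k=0$, Taylor's formula turns the failure of (ii) into
$$
S_k\bullet X_k+|h_k(X_k)-h_k(Y_k)|+\tfrac12t_k^2q_k\le0,\tag{3}
$$
where $q_k=D^2L(W_k,\lambda_k;p_k)[A_k,A_k]$ for some $W_k$ on the segment from $Y_k$ to $X_k$. Thus $q_k\to q=D^2L(\bar X,\bar\lambda;\bar p)[A,A]$.

The first two terms of (3) are nonnegative. Consequently $q\le0$, and both terms are $O(t_k^2)$. The mean value theorem, applied to each component of $h_k$, gives
$$
D\bar h(\bar X)A=\lim_{k\to\infty}\frac{h_k(X_k)-h_k(Y_k)}{t_k}=0.
$$
From $Y_kS_k=O$ and Lemma 1.2(i) we get
$$
\|S_kA_kS_k\|=\frac{\|S_kX_kS_k\|}{t_k}\le\|S_k\|\,\frac{S_k\bullet X_k}{t_k}\longrightarrow0,
$$
so $\bar SA\bar S=O$. By (2), $A$ lies in $\operatorname{Ker}D\bar h(\bar X)\cap\mathcal V(-\bar S)$. Since $\|A\|=1$ and $q\le0$, this contradicts the hypothesis. ∎

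*Proof of Theorem 2.5:* Fix $r$ as in Lemma 2.6, and let $0<\delta\le r$.

*Uniqueness.* Suppose that $\|p-\bar p\|_{B_r}\le r$ and that $X\ne Y$ are stationary solutions of $\mathbf{Pro}(p)$ in $B_r$. Since $h(X)=h(Y)=0$, Lemma 2.6(ii) gives both $f(X)>f(Y)$ and $f(Y)>f(X)$, which is impossible.

*Existence.* For $p=(f,h)$ and $\tau>0$, put
$$
\bar\Phi(X)=L(X,\bar\lambda;\bar p)+|\bar h(X)|,\qquad
\Phi_\tau(X)=L(X,\bar\lambda;p)+\sqrt{|h(X)|^2+\tau^2}.\tag{4}
$$
By Lemma 2.6(ii) for $(\bar p,\bar X,\bar\lambda)$, the point $\bar X$ is the only minimizer of $\bar\Phi$ on the compact set $K_r$. So there is $\varepsilon>0$ such that
$$
X\in K_r,\quad\bar\Phi(X)<\bar\Phi(\bar X)+2\varepsilon\quad\Longrightarrow\quad\|X-\bar X\|<\delta.
$$
Choose $\alpha\in(0,r]$ so small that $|\Phi_\tau-\bar\Phi|<\varepsilon$ on $K_r$ whenever $\|p-\bar p\|_{B_r}<\alpha$ and $0<\tau<\alpha$.

Fix such a $p$, and for $0<\tau<\alpha$ let $X_\tau$ minimize $\Phi_\tau$ on $K_r$. Then $\bar\Phi(X_\tau)<\bar\Phi(\bar X)+2\varepsilon$, so $\|X_\tau-\bar X\|<\delta\le r$. Thus $X_\tau$ is a local minimizer of the differentiable function $\Phi_\tau$ on the convex set $S_+(n)$, which gives $-D\Phi_\tau(X_\tau)\in\sigma(X_\tau)$. By the chain rule, this says that
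$$
\lambda_\tau=\bar\lambda+\frac{h(X_\tau)}{\sqrt{|h(X_\tau)|^2+\tau^2}}\tag{5}
$$
is a multiplier of $p$ at $X_\tau$. Lemma 2.6(i) now gives $4|h(X_\tau)|^2\le|h(X_\tau)|^2+\tau^2$, and hence $|h(X_\tau)|\le\tau$.

As $\tau\to0$, the bounded family $(X_\tau,\lambda_\tau)$ has an accumulation point $(X,\lambda)$. We have $X\in K_\delta$ and $h(X)=0$, and $\lambda$ is a multiplier of $p$ at $X$. So $X$ is a stationary solution of $\mathbf{Pro}(p)$ in $B_\delta$. ∎

**Remark 2.7.** In [6] strong stability is also expressed as continuous dependence of the solution and its multiplier on $p$ throughout a neighborhood of $\bar p$. This form follows too. Take the $\alpha$ that belongs to $\delta=r$, and let $V=\{p:\|p-\bar p\|_{B_r}<\alpha\}$. If $r$ is small, the independence (1) persists for all $p\in V$ at all points of $K_r$. The stationary solution $X(p)\in B_r$ then has a unique multiplier $\lambda(p)$. If $p_k\to p$ in $V$, the pairs $(X(p_k),\lambda(p_k))$ are bounded by Lemma 2.6(i). Each accumulation point is a stationary solution of $\mathbf{Pro}(p)$ in $B_r$ together with a multiplier, so it equals $(X(p),\lambda(p))$.

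The proof of Matsumoto's theorem is now complete. The next result shows that the method does not depend on his hypotheses being stronger than Sun's. We write $\bar X^\dagger$ for the Moore-Penrose inverse of $\bar X$, and we state the Mangasarian-Fromovitz condition in its dual form.

**Condition 2.8.** If $\sum_iu_iD\bar h_i(\bar X)\in\sigma(\bar X)$, then $u=0$.

**Theorem 2.9.** *Assume Condition 2.8. Suppose that for every multiplier $\mu$ of $\bar p$ at $\bar X$, with $S=DL(\bar X,\mu;\bar p)$, the inequality*
$$
D^2L(\bar X,\mu;\bar p)[A,A]+2\,(ASA)\bullet\bar X^\dagger>0\tag{6}
$$
*holds for all nonzero $A\in\operatorname{Ker}D\bar h(\bar X)$ such that $SA$ vanishes on $\operatorname{Ker}\bar X$. Then $\bar X$ is strongly stable.*

By (1), Condition 2.3 implies Condition 2.8 and makes the multiplier unique. In that case (6) is Sun's strong second-order sufficient condition, and its sufficiency for strong stability is due to him [12]. For finitely many constraints, the counterpart with nonunique multipliers is due to Kojima [5].

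*Proof:* Consider any sequences $r_k\to0$, $p_k$, $Y_k$, $\lambda_k$ such that $\|p_k-\bar p\|_{B_{r_k}}\le r_k$ and $\lambda_k$ is a multiplier of $p_k$ at $Y_k\in K_{r_k}$. Then $\lambda_k$ is bounded. Indeed, if $|\lambda_k|\to\infty$ along a subsequence, divide the relation $-DL(Y_k,\lambda_k;p_k)\in\sigma(Y_k)$ by $|\lambda_k|$. An accumulation point $u$ of $-\lambda_k/|\lambda_k|$ then violates Condition 2.8.

In particular, the set $\Lambda$ of multipliers of $\bar p$ at $\bar X$ is bounded. Choose $c\ge1$ with $|\mu-\bar\lambda|<c/2$ for all $\mu\in\Lambda$. We claim that the conclusion of Lemma 2.6 holds with $c/2$ in place of $1/2$.

Take a sequence of counterexamples as before. Along a subsequence, $\lambda_k\to\mu\in\Lambda$ and $S_k\to S=DL(\bar X,\mu;\bar p)$, so (ii) must fail for large $k$. Exactly as before we obtain (3), with $A_k\to A$, $\|A\|=1$, $D\bar h(\bar X)A=0$ and $q_k\to q=D^2L(\bar X,\mu;\bar p)[A,A]$.

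For $\eta>0$ the matrix $X_k-X_k(X_k+\eta E)^{-1}X_k$ is positive semidefinite. Also $X_kS_kX_k=t_k^2A_kS_kA_k$, because $Y_kS_k=S_kY_k=O$. Hence
$$
S_k\bullet X_k\ge t_k^2\,(A_kS_kA_k)\bullet(X_k+\eta E)^{-1}.
$$
Insert this in (3), divide by $t_k^2/2$ and let $k\to\infty$. If $v_1,\dots,v_n$ are orthonormal eigenvectors of $\bar X$ with eigenvalues $\gamma_1,\dots,\gamma_n$, the result is
$$
q+2\sum_{j=1}^n\frac{|S^{1/2}Av_j|^2}{\gamma_j+\eta}\le0\qquad\text{for all }\eta>0.
$$
Letting $\eta\to0$ shows that $SAv_j=0$ whenever $\gamma_j=0$, and that $q+2(ASA)\bullet\bar X^\dagger\le0$. This contradicts (6) and proves the claim.

Now repeat the proof of Theorem 2.5 with the last term of each function in (4) multiplied by $c$. Since $c\ge1$, the point $\bar X$ is still the only minimizer of $\bar\Phi$ on $K_r$. The fraction in (5) is multiplied by $c$, so the bound $|\lambda_\tau-\bar\lambda|\le c/2$ again gives $|h(X_\tau)|\le\tau$. The other steps are unchanged. ∎

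## 3. Conclusions

We have proved Matsumoto's sufficient condition for strong stability by elementary means, under its original hypotheses and for arbitrary small $C^2$ perturbations. The linear independence and transversality conditions serve only to control the multipliers. They can therefore be replaced by the Mangasarian-Fromovitz condition when (6) holds for every multiplier. We have not addressed the necessity of these conditions or the Lipschitz dependence of the solution. For those questions at nondegenerate local minimizers, see [9] and [12].
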